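\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}^{N-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Size of the Responsibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any rule that assigns the elements of a set of vectors to ordered network outputs must jump, a fact known as the \emph{responsibility problem}.
Earlier work shows that there are uncountably many jumps.
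We determine the least possible surface area of the set they form.
For $n$ random points in $\R^d$, it has order $n\sqrt{\log n}$ when $d=2$ and $n^{1/2+1/d}$ for fixed $d\ge3$, and no sorting rule attains these rates.
For Gaussian points we find the order uniformly in $n$ and $d$, and the exact leading constant when both grow.
\end{abstract}

\section{Introduction}

The \emph{responsibility problem} \citep{zhang} arises when a network with ordered outputs is trained to predict a set.
Each output has to take charge of one element, and as the set moves, outputs must sometimes exchange elements abruptly.
\citet{hayes} examine sorting and non-sorting assignments in turn, and conclude that every assignment has uncountably many discontinuities.

Later work has studied the same obstruction under the name of canonicalization.
\citet{dym} show that averaging over an input-dependent family of orderings preserves continuity only if all $n!$ are used, and they introduce weighted averages as a remedy.
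\citet{sverdlov} separate lexicographic from Hilbert curve sorting by the covering numbers of their images.
In statistics, \citet{ellis} bounds the dimension of the set on which a plane-fitting method is unstable.
To our knowledge, the question of \emph{how much} discontinuity an assignment must have has not been answered.

We measure the discontinuities by their surface area, weighted by the density of the data, and prove matching upper and lower bounds.
The lower bounds hold for every assignment, without any regularity assumption.
For $n$ standard Gaussian points in $\R^d$, lexicographic sorting has area $\binom n2/\sqrt{2\pi}$, whereas the optimum is
$$
(1+o(1))\sqrt{\tfrac12\,nd\,\bigl(n^{2/d}-1\bigr)}\qquad\text{as }\min(n,d)\to\infty .
$$
This is $(1+o(1))\sqrt{n\log n}$ when $d/\log n\to\infty$.

Our methods come largely from the study of tilings.
The upper bounds adapt the random construction of ``spherical cubes'' \citep{kindler,alon}, using the Poisson form of correlated sampling \citep{li}.
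The sharp lower bound averages the multi-bubble inequality of \citet{milman} over the centre of a Gaussian, a device that \citet{novaga} have applied to lattice tilings.
The logarithm in the plane is caused by close pairs of points, which also govern the symmetric tiling problem of \citet{braverman}.

\section{The Size of the Responsibility Problem}

Fix $n,d\ge2$ and put $N=nd$.
Let $\Theta$ be the space of $n$-element subsets of $\R^d$, and let $\Omega\subset\R^{n\times d}\cong\R^N$ consist of the matrices $X$ with distinct rows $x_1,\dots,x_n$.
Write $[X]\in\Theta$ for the set of rows of $X$, and $X_\sigma$ for the matrix with rows $x_{\sigma(1)},\dots,x_{\sigma(n)}$, where $\sigma\in S_n$.
The class of assignments is
$$
\cF=\{f\colon\Theta\to\Omega \mid [f(\theta)]=\theta\text{ for all }\theta\in\Theta\}.
$$
We call $f$ a \emph{sorting map} if it lists every set in increasing order for one fixed total order on $\R^d$.

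We give $\Theta$ the matching metric $\min_\sigma|X-X'_\sigma|$, where $|\cdot|$ is the Euclidean norm.
A discontinuity for this metric is also one for each of the sum-pooling distances used by \citet{hayes}, so our lower bounds apply to those too.

\begin{definition}
A probability density $\mu$ on $\R^d$ is admissible if it is bounded and lower semicontinuous.
For such $\mu$, write $\mu_n(X)=\prod_i\mu(x_i)$.
The discontinuity set and discontinuity area of $f\in\cF$ are
$$
D_f=\{X\in\Omega\mid f\text{ is discontinuous at }[X]\},\qquad
\cA_\mu(f)=\int_{D_f}\mu_n\,d\cH,
$$
where $\cH$ is Hausdorff measure.
We set $\cA^*_\mu(n,d)=\inf_{f\in\cF}\cA_\mu(f)$.
\end{definition}

The uniform density on an open cube is admissible, as is the standard Gaussian density $\gamma$.
Informally, $\cA_\mu(f)$ is proportional to the rate at which a random set, moving with a random velocity, meets an exchange of responsibility.
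Our bounds involve two functions:
$$
\Psi(n,d)=\begin{cases}n\sqrt{\log n},&d=2,\\ n^{1/2+1/d},&d\ge3,\end{cases}
\qquad\qquad
\Phi(n,d)=\sqrt{\tfrac12\,nd\,\bigl(n^{2/d}-1\bigr)} .
$$
Throughout, $c,C$ are positive absolute constants, and $c_\mu,C_\mu$ are positive constants depending only on $\mu$ (and hence on $d$).

Turning two points half-way around their midpoint returns a set to itself and so forces a jump.
Many close pairs can be turned independently, which gives our first lower bound (proof in Appendix~\ref{apdx:main}).

\begin{lemma}\label{lem:pairs}
If $\mu$ is admissible, every $f\in\cF$ has $\cA_\mu(f)\ge c_\mu\Psi(n,d)$, and every sorting map has $\cA_\mu(f)\ge c_\mu n^{1+1/d}$.
\end{lemma}

To capture the dependence on $d$, we use the fact that $D_f$ cuts $\Omega$ into $n!$ congruent pieces.
The Gaussian perimeter of a partition is half the sum of the Gaussian-weighted perimeters of its cells, and its minimum was found by \citet{milman}.

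\begin{theorem}[Milman and Neeman]\label{thm:mn}
Let $2\le k\le \ell+1$.
Among partitions of $\R^\ell$ into $k$ cells of prescribed positive Gaussian measures, the least Gaussian perimeter is attained by the Voronoi cells of $k$ equidistant points.
\end{theorem}

Applied at a suitable scale, this yields a second lower bound (proof in Appendix~\ref{apdx:main}).

\begin{lemma}\label{lem:gauss}
We have $\cA^*_\gamma(n,d)\ge c\,\Phi(n,d)$ for all $n,d\ge2$, and $\cA^*_\gamma(n,d)\ge(1-o(1))\Phi(n,d)$ as $\min(n,d)\to\infty$.
\end{lemma}

To construct good assignments, we give each element a territory in $\R^d$.
We then draw random lists of $n$ markers until one list has a marker in every territory, and copy the order of that list.

\begin{definition}\label{def:territory}
A system of territories consists of locally Lipschitz functions $u_1,\dots,u_n\colon\Omega\times\R^d\to[0,\infty)$ such that:
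\begin{enumerate}
\item $u_i(X_\sigma,y)=u_{\sigma(i)}(X,y)$ for all $\sigma\in S_n$;
\item $u_iu_j=0$ whenever $i\ne j$;
\item $u_i(X,\cdot)\not\equiv0$ for all $X$, and $\sup_{X\in K}u_i(X,\cdot)\in L^2(\R^d)$ for all compact $K\subset\Omega$.
\end{enumerate}
Its energies are $R_i(X)=\|\nabla_Xu_i(X,\cdot)\|_2^2\,/\,\|u_i(X,\cdot)\|_2^2$.
\end{definition}

The next lemma turns territories into an assignment, and the one after it results from choosing them well (proofs in Appendix~\ref{apdx:main}).

\begin{lemma}\label{lem:round}
For every admissible $\mu$ and every system of territories, some $f\in\cF$ has countably $\cH$-rectifiable $D_f$ and satisfies
$\cA_\mu(f)\le\E_{X\sim\mu_n}\bigl(2\sum_iR_i(X)\bigr)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If $\mu$ is admissible, then $\cA^*_\mu(n,d)\le C_\mu\Psi(n,d)$.
Moreover, $\cA^*_\gamma(n,d)\le C\,\Phi(n,d)$ for $d\ge3$, and $\cA^*_\gamma(n,d)\le(1+o(1))\Phi(n,d)$ as $\min(n,d)\to\infty$.
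\end{lemma}

Together these give our main result.

\begin{theorem}\label{thm:main}
The least discontinuity area satisfies the following.
\begin{enumerate}
\item For every $d\ge2$, every admissible $\mu$ on $\R^d$ and every $n\ge2$,
$$c_\mu\Psi(n,d)\le\cA^*_\mu(n,d)\le C_\mu\Psi(n,d).$$
\item For all $n\ge2$ and $d\ge3$,
$$c\,\Phi(n,d)\le\cA^*_\gamma(n,d)\le C\,\Phi(n,d).$$
\item As $\min(n,d)\to\infty$, with no restriction on the relative growth of $n$ and $d$,
$$\cA^*_\gamma(n,d)/\Phi(n,d)\to1.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:pairs} gives the lower bound in the first statement, and Lemma~\ref{lem:gauss} gives the lower bounds in the other two.
All three upper bounds are in Lemma~\ref{lem:upper}.
\end{proof}

In particular, uncountability improves to a sharp statement about dimension, and the distinction between sorting and non-sorting maps has a quantitative effect (proof in Appendix~\ref{apdx:main}).

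\begin{corollary}\label{cor}
For every $f\in\cF$, the Hausdorff dimension of $D_f$ is at least $nd-1$, and this is attained.
For the uniform density on $(0,1)^d$, the least area of a sorting map has order $n^{1+1/d}$.
It therefore exceeds the optimum by a factor of order $\sqrt{n/\log n}$ for $d=2$ and $\sqrt n$ for fixed $d\ge3$.
\end{corollary}

\section{Conclusion}

We have found how large the set of exchanges of responsibility must be.
In fixed dimension, the best assignments improve by a power of $n$ on sorting under any total order, including orders given by space-filling curves.
Our construction is not computationally efficient, and we do not obtain the leading constant for fixed $d$.
Both questions remain open.

\appendix
\section{Proofs}

We write $\omega_d$ for the volume of the unit ball in $\R^d$, and $\gamma_s$ for the centred Gaussian density with covariance $sI$, in the dimension given by its argument.

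We begin by relating $D_f$ to a partition.
For $X\in\Omega$, let $\Pi_f(X)$ be the unique $\sigma$ with $f([X])=X_\sigma$.
The map $X\mapsto[X]$ is a local isometry and the matrices $X_\sigma$ are distinct.
Hence $D_f$ is exactly the set where $\Pi_f$ is not locally constant, and it is closed in $\Omega$.
The \emph{cells}
$$
U_\sigma=\{X\in\Omega\setminus D_f\mid\Pi_f(X)=\sigma\}
$$
are open and disjoint, and they are images of one another under row permutations.
Their boundaries lie in $D_f\cup\Omega^c$.
Also $\cH(\Omega^c)=0$, since $\Omega^c$ is a finite union of subspaces of codimension $d\ge2$.

In proving lower bounds we may assume $\cA_\mu(f)<\infty$.
Then $D_f$ has locally finite $\cH$ measure in the open set $G=\{\mu_n>0\}$.
The cells therefore cover almost all of $G$, and have locally finite perimeter there \citep[4.5.11]{federer}.
The perimeter measure $|D\one_U|$ of such a set $U$ is $\cH$ restricted to its reduced boundary, at each point of which $U$ has density $1/2$ \citep[Chapter~15]{maggi}.
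At most two disjoint sets can have density $1/2$ at a point, so
\begin{equation}\label{eq:per}
\sum_\sigma|D\one_{U_\sigma}|\le2\,\cH|_{D_f}\qquad\text{as measures on }G.
\end{equation}
The same argument applies if the cells are first merged into disjoint groups.

\subsection{Main Proofs}\label{apdx:main}

\begin{restated}{Lemma~\ref{lem:pairs}}
If $\mu$ is admissible, every $f\in\cF$ has $\cA_\mu(f)\ge c_\mu\Psi(n,d)$, and every sorting map has $\cA_\mu(f)\ge c_\mu n^{1+1/d}$.
\end{restated}
\begin{proof}
Let $M=\sup\mu$.
Choose $\beta>0$ and concentric closed balls $B\subset B'$, of radii $r_0$ and $2r_0$, with $\mu>\beta$ on $B'$.
The density $\mu$ is an increasing limit of nonnegative continuous functions compactly supported in $\{\mu>0\}$.
By compactness of $B'$ and monotone convergence, one of them, $\nu$, satisfies $\nu\ge\beta$ on $B'$ and $(\int\nu)^n\ge3/4$.
Write $\nu_n(X)=\prod_i\nu(x_i)$.
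Fix $\eta\in(0,r_0]$ with $M\omega_d(3\eta)^d\le1/4$, and put $h=\eta n^{-1/d}$.

\emph{Selecting pairs.}
For a pair $p=\{i,j\}$ with $i<j$, define
$$
m_p=\frac{x_i+x_j}2,\qquad z_p=\frac{x_i-x_j}2,\qquad
a_p=\frac{\one\{m_p\in B,\ h/\sqrt n\le|z_p|\le h\}}{|z_p|},\qquad
S_p=\sum_{q\cap p=\emptyset}a_q^2 .
$$
Where $a_p>0$, both $x_i$ and $x_j$ lie in $B'$.
With implied constants depending only on $\mu$, polar coordinates give
\begin{equation}\label{eq:moments}
\iint a_p^2\,dx_i\,dx_j\asymp\int_{h/\sqrt n}^hr^{d-3}\,dr\asymp\frac{\Psi^2}{n^2},
\qquad
\iint a_p\,dx_i\,dx_j\asymp h^{d-1}\asymp\frac{n^{1+1/d}}{n^2}.
\end{equation}
Also $a_p^2\le n/h^2\le C_\mu\Psi^2$.
We can thus choose $\Lambda=C_\mu\Psi^2$ so that $a_p^2\le\Lambda/2$ and $\E_{\mu_n}S_p\le\Lambda/8$.

Let $E_p$ be the event that $S_p\le\Lambda/2$ and $|x_k-m_p|>3h$ for all $k\notin p$.
Fix $x_i,x_j$ and draw the other rows from $\mu$.
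By Markov's inequality and a union bound, $E_p$ fails with probability at most $1/4+1/4$.
Since $\nu\le\mu$, it follows that
\begin{equation}\label{eq:good}
\int\one_{E_p}\prod_{k\notin p}\nu(x_k)\,dx_k\ge\frac34-\frac12=\frac14 .
\end{equation}
Call $p$ \emph{active} at $X$ if $a_p>0$ and $E_p$ holds.
Active pairs are disjoint: if $p=\{i,j\}$ and $\{i,k\}$ were both active, then $|x_k-m_p|\le2h+h$.
Consequently, if some $p$ is active, the sum of $a_q^2$ over all active $q$ is at most $a_p^2+S_p\le\Lambda$.

\emph{Turning a pair.}
Let $w_p=\Lambda^{-1/2}a_p\one\{p\text{ active}\}$, let $T_p$ swap the two rows in $p$, and let $u$ be a smooth function on $\R^N$.
Fix $m_p$, the other rows and $r=|z_p|$, which fixes $w_p$.
Take $z_p$ uniform on the sphere of radius $r$, and join it to $-z_p$ by a uniformly random half great circle.
Each point of this path is uniform on the sphere.
Thus the spherical mean of $|u-u\circ T_p|$ is at most $\pi r$ times that of $|\nabla_{z_p}u|\le|\nabla_{x_i}u|+|\nabla_{x_j}u|$.
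Since $\beta^2\le\nu(x_i)\nu(x_j)\le M^2$ wherever $w_p>0$, integration gives
\begin{equation}\label{eq:turn}
\sum_p\int\frac{w_p}{|z_p|}\,|u-u\circ T_p|\,\nu_n
\le\frac{\pi M^2}{\beta^2}\int\sum_{p=\{i,j\}}w_p\bigl(|\nabla_{x_i}u|+|\nabla_{x_j}u|\bigr)\,\nu_n .
\end{equation}
Active pairs are disjoint and $\sum_pw_p^2\le1$, so by Cauchy--Schwarz the sum on the right is at most $\sqrt2\,|\nabla u|$.

Let $u$ run through mollifications of $\one_{U_\sigma}$.
The left side of \eqref{eq:turn} converges by dominated convergence.
Since $\nu_n$ is continuous with compact support in $G$, the integral on the right has upper limit at most $\sqrt2\int\nu_n\,d|D\one_{U_\sigma}|$.
For almost every $X\in G$, the matrices $X$ and $T_pX$ lie in different cells, so $\sum_\sigma|\one_{U_\sigma}-\one_{U_\sigma}\circ T_p|=2$.
Summing over $\sigma$ and using \eqref{eq:per}, we obtain
\begin{equation}\label{eq:pairbound}
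\sum_p\int\frac{w_p}{|z_p|}\,\nu_n\le\frac{\sqrt2\,\pi M^2}{\beta^2}\,\cA_\mu(f).
\end{equation}
By \eqref{eq:moments} and \eqref{eq:good}, the left side is at least $\binom n2\frac{\beta^2}{4\sqrt\Lambda}\iint a_p^2\ge c_\mu\Psi$.

\emph{Sorting maps.}
Suppose $f$ sorts by $\prec$, and let $O_{ij}$ be the union of the cells on which $x_i$ is listed before $x_j$.
This set has locally finite perimeter in $G$, and its indicator equals $\one\{x_i\prec x_j\}$ almost everywhere in $G$.
Its unit normal therefore vanishes outside rows $i$ and $j$.
Now $U_\sigma=\bigcap_kO_{\sigma(k)\sigma(k+1)}$, and the normal of a finite intersection agrees $\cH$-almost everywhere with the normal of one of the sets \citep[Theorem~16.3]{maggi}.
So the normal of $U_\sigma$ has at most two nonzero rows, which gives
$$
\sum_i|D_{x_i}\one_{U_\sigma}|\le\sqrt2\,|D\one_{U_\sigma}| .
$$
Repeat the previous step with $w_p=\one\{p\text{ active}\}$.
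The sum on the right of \eqref{eq:turn} is now at most $\sum_i|\nabla_{x_i}u|$, and the last display shows that \eqref{eq:pairbound} still holds.
Its left side is at least $\binom n2\frac{\beta^2}4\iint a_p\ge c_\mu n^{1+1/d}$.
\end{proof}

For Lemma~\ref{lem:gauss} we need a consequence of Theorem~\ref{thm:mn}.
Let $\lambda_k$ be the expected maximum of $k$ independent standard normal variables, so that $\lambda_k\sim\sqrt{2\log k}$.

\begin{lemma}\label{lem:cluster}
Suppose $\cA_\gamma(f)<\infty$.
Let $\rho$ be a Gaussian density on $\R^N$ with any mean and covariance $\tau I$.
Let $w$ be the total $\rho$-mass of those cells whose $\rho$-mass is at most $\eps>0$.
Then for every integer $k\ge2$,
$$
\int_{D_f}\rho\,d\cH\ge\frac{(w-k\eps)\,\lambda_k}{\sqrt{2\tau}} .
$$
\end{lemma}
\begin{proof}
Assume the integral is finite and $b=w-k\eps>0$, as otherwise there is nothing to prove.
Greedily form $k$ groups of small cells, each of mass between $b/k$ and $b/k+\eps=w/k$, and then add all unused cells to the last group.
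This gives a partition with masses $v_i\ge b/k$.
Translate and rescale to make $\rho$ standard, and take a product with $\R^k$ so that Theorem~\ref{thm:mn} applies.
By \eqref{eq:per}, we get $\sqrt\tau\int_{D_f}\rho\,d\cH\ge P$, where $P$ is the Gaussian perimeter of the Voronoi partition in that theorem with masses $v_i$.

That partition assigns to $x$ the index $J(x)$ maximizing $\langle x,z_i\rangle+\alpha_i$, for some numbers $\alpha_i$ and vectors $z_i$ with $|z_i-z_j|=\sqrt2$.
The unit normal from cell $i$ into cell $j$ is $(z_j-z_i)/\sqrt2$.
For a standard Gaussian vector $Z$, the divergence theorem in each cell therefore gives $\E\langle Z,z_{J(Z)}\rangle=\sqrt2P$.

The centred variables $\langle Z,z_i\rangle$ have the same joint law of differences as independent standard normals.
So their maximum has mean $\lambda_k$ and is attained at a uniformly distributed index.
Using an independent coin, let $I$ be this index with probability $b$, and otherwise draw $I$ independently of $Z$ with probabilities $(v_i-b/k)/(1-b)$.
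Then $I$ and $J=J(Z)$ have the same law, and $\langle Z,z_J\rangle+\alpha_J\ge\langle Z,z_I\rangle+\alpha_I$.
Taking expectations gives $\sqrt2P\ge\E\langle Z,z_I\rangle=b\lambda_k$.
\end{proof}

\begin{restated}{Lemma~\ref{lem:gauss}}
We have $\cA^*_\gamma(n,d)\ge c\,\Phi(n,d)$ for all $n,d\ge2$, and $\cA^*_\gamma(n,d)\ge(1-o(1))\Phi(n,d)$ as $\min(n,d)\to\infty$.
\end{restated}
\begin{proof}
Take $f$ with $\cA_\gamma(f)<\infty$, so that each cell has Gaussian measure $1/n!$.
Put $m=(n!)^{2/N}$.

\emph{A noisy observation does not locate the cell.}
For $t>0$, let $Y=X+\sqrt t\,Z$, where $X,Z$ are independent standard Gaussian vectors in $\R^N$.
Given $Y$, the density $\rho_Y$ of $X$ is Gaussian with covariance $\tau I$, where $\tau=t/(1+t)$.
Given $X\in U_\sigma$, the density of $X$ is $p_\sigma=n!\,\gamma_1\one_{U_\sigma}$, and that of $Y$ is $q_\sigma=p_\sigma*\gamma_t$.
By Bayes' rule,
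\begin{equation}\label{eq:bayes}
\rho_Y(U_\sigma)=\frac{q_\sigma(Y)}{n!\,\gamma_{1+t}(Y)} .
\end{equation}

We bound $q_\sigma$ by the method that \citet{lieb} used for the entropy power inequality.
For $a\in(1,\infty)$ with conjugate exponent $a'$, write $[\![u]\!]_a=\bigl(a^{1/a}/(a')^{1/a'}\bigr)^{N/2}\|u\|_a$.
The sharp Young inequality \citep{beckner} states that
$$
[\![u*v]\!]_r\le[\![u]\!]_a[\![v]\!]_b\qquad\text{when }1/a'+1/b'=1/r'.
$$
Direct integration gives $[\![\gamma_s]\!]_a=(2\pi sa')^{-N/(2a')}$.
Since the cells are permuted copies of one another, $\|p_\sigma\|_a=(n!)^{1/a'}\|\gamma_1\|_a=\|\gamma_{1/m}\|_a$.
Put $T=t+1/m$, and take $a'=mTr'$ and $b'=Tr'/t$.
This yields $\|q_\sigma\|_r\le\|\gamma_T\|_r$ for every $r>1$.

Let $L=N^{3/4}$ and $s=2L/N$.
Markov's inequality for $q_\sigma(Y)^s$, with $r=1+s$, gives
$$
\Pr\bigl(q_\sigma(Y)>(2\pi eT)^{-N/2}e^L\bigm|X\in U_\sigma\bigr)
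\le e^{-sL+\frac N2(s-\log(1+s))}\le e^{-L^2/N}.
$$
By Chebyshev's inequality, $\gamma_{1+t}(Y)\ge(2\pi e(1+t))^{-N/2}e^{-L}$ except with probability at most $N/(2L^2)$.
Insert both bounds in \eqref{eq:bayes}, and note that $mT/(1+t)=1+\tau(m-1)$.
With probability at least $1-2N^{-1/2}$, the cell containing $X$ then has $\rho_Y$-mass at most $e^{-H}$, where
$$
H=\tfrac N2\log\bigl(1+\tau(m-1)\bigr)-2L .
$$

\emph{Choosing the scale.}
In this step $o(1)$ refers to $n\to\infty$, uniformly in $d$ and $f$.
Suppose first that $m-1>N^{-1/8}$, and choose $t$ so that $\tau(m-1)=N^{-1/8}$.
Then $H=(1-o(1))N^{7/8}/2$.
Apply Lemma~\ref{lem:cluster} to $\rho_Y$, with $\eps=e^{-H}$ and $k=\lfloor e^H/H\rfloor$, and average over $Y$.
We have $\E\rho_Y=\gamma_1$ pointwise, and the previous step says that $\E w\ge1-2N^{-1/2}$.
Hence
\begin{equation}\label{eq:sharp}
\cA_\gamma(f)\ge(1-o(1))\sqrt{H/\tau}=(1-o(1))\sqrt{N(m-1)/2}.
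\end{equation}
If instead $m-1\le N^{-1/8}$, take $\rho=\gamma_1$, $\tau=1$ and $H=\log n!$, with $\eps$ and $k$ defined as before.
Then $w=1$ and $H=\frac N2\log m=(1-o(1))N(m-1)/2$, so \eqref{eq:sharp} holds again.

\emph{Comparison with $\Phi$.}
Write $(n!)^{1/n}=n^\alpha$.
Then $1/2\le\alpha\le1$ and $n^{\alpha-1}\ge1/e$, so $\alpha\to1$.
With $x=(2\log n)/d$, concavity of $1-e^{-x}$ gives
$$
\frac{m-1}{n^{2/d}-1}=e^{(\alpha-1)x}\,\frac{1-e^{-\alpha x}}{1-e^{-x}}\ge\alpha e^{-2/d}.
$$
Together with \eqref{eq:sharp}, this proves the second claim, and the first for $n$ above an absolute constant.
For the remaining $n$, split the cells into two groups of mass $1/2$.
Theorem~\ref{thm:mn} with $k=2$ gives $\cA_\gamma(f)\ge1/\sqrt{2\pi}$, while $\Phi(n,d)\le\Phi(n,2)\le n$ is bounded.
\end{proof}

\begin{restated}{Lemma~\ref{lem:round}}
For every admissible $\mu$ and every system of territories, some $f\in\cF$ has countably $\cH$-rectifiable $D_f$ and satisfies
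$\cA_\mu(f)\le\E_{X\sim\mu_n}\bigl(2\sum_iR_i(X)\bigr)^{1/2}$.
\end{restated}
\begin{proof}
For a list of markers $Y=(y_1,\dots,y_n)\in\R^N$, let
$$
W(X,Y)=\sum_{\sigma\in S_n}\prod_{i=1}^nu_{\sigma(i)}(X,y_i)^2,\qquad
Q(X)=\int W(X,Y)\,dY\in(0,\infty).
$$
By Definition~\ref{def:territory}, $W$ is unchanged by permuting the rows of $X$, and at most one term of the sum is nonzero.

\emph{The assignment.}
Take a Poisson process of atoms $(Y,t)$ in $\R^N\times(0,\infty)$ with Lebesgue intensity.
The \emph{score} of an atom at $X$ is $t/W(X,Y)\in(0,\infty]$.
Almost surely the following all hold.
The coordinates $t$ are distinct.
The coordinates $Y$ are dense, so at every $X$ some atom has a finite score.
Finally, for every compact $K\subset\Omega$ and every finite bound, only finitely many atoms score below that bound somewhere on $K$.
This last property holds because $\sup_{X\in K}W(X,\cdot)$ is integrable.

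The least score is thus attained at every $X$.
Choose a minimizing atom, breaking ties by the smallest $t$, and put $f([X])=X_\sigma$, where $\sigma$ indexes the nonzero term of $W(X,Y)$.
The $i$th output is the element whose territory contains $y_i$, so $f$ is well defined on $\Theta$.

If the minimizer at $X$ is unique, then by continuity and local finiteness the same atom and the same $\sigma$ are chosen near $X$.
Hence $D_f$ lies in the set of ties, and
$$
\cA_\mu(f)\le\Xi:=\frac12\sum_{(Y,t)\ne(Y',t')}\int\one\{\text{both atoms have least score at }X\}\,\mu_n(X)\,d\cH(X).
$$

\emph{The expected area.}
We use the bivariate Mecke formula \citep[Theorem~4.4]{last}.
It evaluates the expected sum over distinct pairs of atoms by adding two points to the process and integrating over their positions.
Fix $Y,Y'$ and abbreviate $W=W(X,Y)$ and $W'=W(X,Y')$.
The function $X\mapsto\log(W'/W)$ is locally Lipschitz on the open set $\{WW'>0\}$, and we denote its level sets by $\Sigma_s$.
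For almost every $s$, the set $\Sigma_s$ is countably rectifiable, and in particular $\sigma$-finite for $\cH$ \citep[3.2.15]{federer}.
The atoms $(Y,t)$ and $(Y',te^s)$ have equal finite scores exactly on $\Sigma_s$.
By the Mecke formula, almost surely no pair of atoms corresponds to an exceptional level, so $D_f$ is almost surely countably rectifiable.

At a given $X$, the probability that no atom scores below $t/W$ is $e^{-tQ/W}$.
Substitute $t'=te^s$.
On $\Sigma_s$ we have
$$
\int_0^\infty e^{-tQ/W}\,te^s\,dt=\frac{e^sW^2}{Q^2}=\frac{WW'}{Q^2}.
$$
The Mecke formula, Tonelli's theorem and then the coarea formula give
\begin{align*}
\E\,\Xi&=\frac12\iint\int_\R\int_{\Sigma_s}\frac{WW'}{Q^2}\,\mu_n\,d\cH\,ds\,dY\,dY'\\
&=\frac12\int\mu_n(X)\iint\frac{WW'}{Q^2}\,\bigl|\nabla_X\log W-\nabla_X\log W'\bigr|\,dY\,dY'\,dX .
\end{align*}
For almost every $X$, the inner double integral is $\E|\xi-\xi'|$, where $\xi,\xi'$ are independent copies of $\nabla_X\log W(X,Y)$ with $Y$ drawn from the density $W/Q$.
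Relabelling the markers shows that $\xi$ has the law of $2\sum_i\nabla_X\log u_i(X,y_i)$, where the $y_i$ are independent with densities proportional to $u_i(X,\cdot)^2$.
The $i$th summand has second moment $4R_i(X)$.
Variances add, so $\E|\xi-\xi'|^2\le8\sum_iR_i(X)$.
Thus $\E\,\Xi\le\E_{X\sim\mu_n}(2\sum_iR_i)^{1/2}$, and some realization of the process gives the required $f$.
\end{proof}

\begin{restated}{Lemma~\ref{lem:upper}}
If $\mu$ is admissible, then $\cA^*_\mu(n,d)\le C_\mu\Psi(n,d)$.
Moreover, $\cA^*_\gamma(n,d)\le C\,\Phi(n,d)$ for $d\ge3$, and $\cA^*_\gamma(n,d)\le(1+o(1))\Phi(n,d)$ as $\min(n,d)\to\infty$.
\end{restated}
\begin{proof}
We prove the bounds for $\cB_\mu(n,d)\ge\cA^*_\mu(n,d)$, the infimum of $\cA_\mu(f)$ over those $f$ with countably rectifiable $D_f$.

\emph{Fixed dimension.}
Let $\delta_i=\min_{j\ne i}|x_i-x_j|$, and define
$$
\tilde\varphi_i(X,y)=\bigl(\delta_i/2-|y-x_i|\bigr)_+,\qquad \varphi_i=\tilde\varphi_i/\|\tilde\varphi_i\|_2 .
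$$
Each $\varphi_i$ vanishes outside the open Voronoi cell of $x_i$, and these functions form a system of territories.
Almost everywhere, $|\nabla\delta_i|\le\sqrt2$ and $|\nabla_X\tilde\varphi_i|\le2\cdot\one\{|y-x_i|<\delta_i/2\}$.
Also $\|\tilde\varphi_i\|_2^2=2\omega_d(\delta_i/2)^{d+2}/((d+1)(d+2))$.
Therefore
\begin{equation}\label{eq:cone}
\|\nabla_X\varphi_i\|_2\le\frac{\sqrt{8(d+1)(d+2)}}{\delta_i}+\frac{d+2}{\sqrt2\,\delta_i}\le\frac{7d}{\delta_i},
\end{equation}
and Lemma~\ref{lem:round} gives $\cB_\mu(n,d)\le10d\,\E(\sum_i\delta_i^{-2})^{1/2}$.

Let $b=(n\omega_d\sup\mu)^{2/d}$.
A union bound gives $\Pr(\delta_i^{-2}\ge s)\le(b/s)^{d/2}$, and hence
\begin{equation}\label{eq:nn}
\E\,\delta_i^{-2}\le3b\quad(d\ge3),\qquad\qquad\E\,\delta_i^{-4}\le2b^2\quad(d\ge8).
\end{equation}
For $d\ge3$ we obtain $\cB_\mu(n,d)\le10d\sqrt{3nb}=C_\mu n^{1/2+1/d}$.
For $d=2$, the same tail bound gives $\E\min(\delta_i^{-2},n^2)\le n+b\log n$ and $\E(\delta_i^{-1}-n)_+\le b/n$.
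The triangle inequality and Jensen's inequality then yield
$$
\E\Bigl(\sum_i\delta_i^{-2}\Bigr)^{1/2}\le\sqrt{n^2+nb\log n}+b\le C_\mu n\sqrt{\log n}.
$$

\emph{Uniformity in $d$.}
From now on $\mu=\gamma$.
Since $\omega_d\le(2\pi e/d)^{d/2}$, we have $b\le en^{2/d}/d$, and so
\begin{equation}\label{eq:unif}
\cB_\gamma(n,d)\le30\sqrt{nd}\;n^{1/d}\qquad(d\ge3).
\end{equation}
Next, $\cB_\gamma(n,d)\le\cB_\gamma(n,d')$ whenever $2\le d'\le d$.
Indeed, given an assignment $f'$ in dimension $d'$, order a set in $\R^d$ by applying $f'$ to its first $d'$ coordinates.
Use the lexicographic order if two projections coincide, which happens only on a closed $\cH$-null set.
All other discontinuities lie in $D_{f'}\times\R^{n(d-d')}$.
If $D_{f'}$ is rectifiable, then so is this product, and $\cH$ on it is the product measure \citep[3.2.23]{federer}.
So the Gaussian area does not increase.

For $3\le d\le3+\log n$ we have $n^{2/d}\le C(n^{2/d}-1)$, so \eqref{eq:unif} is at most $C\Phi$.
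For larger $d$, take $d'=\lfloor3+\log n\rfloor$ to get $\cB_\gamma(n,d)\le C\sqrt{n\log n}$.
This suffices, because $\Phi(n,d)^2\ge n\log n$ for all $d$.

\emph{The leading constant.}
Fix $K\ge1$ and $\eps>0$, and first let $n,d\to\infty$ subject to $d\le K\log n$.
Define $\kappa$, $t$ and $\Gamma$ by
$$
\kappa=d^{2/3},\qquad\tfrac d2\log(1+1/t)=\log n+3\kappa,\qquad\Gamma=\frac d{4t}.
$$
Since $n^{2/d}\ge e^{2/K}$ and $\kappa/d\to0$, we have $1/t=(1+o(1))(n^{2/d}-1)$.
Thus
\begin{equation}\label{eq:Gamma}
2n\Gamma=(1+o(1))\Phi^2,\qquad dn^{2/d}\le C_K\Gamma,
\end{equation}
where $C_K$ denotes a constant depending only on $K$.
Put
$$
k_i=\gamma_t(y-x_i),\qquad
\chi_i=\min\Bigl\{1,\frac1\kappa\Bigl(\min_{j\ne i}\log\frac{k_i}{k_j}\Bigr)_+\Bigr\},\qquad
g_i=\chi_i\sqrt{k_i},\qquad u_i=g_i+\eps\varphi_i .
$$
Both terms of $u_i$ vanish outside the open Voronoi cell of $x_i$, and the $u_i$ form a system of territories.

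We have $|\nabla_X\sqrt{k_i}|=\sqrt{k_i}\,|y-x_i|/(2t)$.
The gradient of $\chi_i$ vanishes almost everywhere outside $\{0<\chi_i<1\}$.
On that set the minimizing $j$ satisfies $|y-x_j|^2\le|y-x_i|^2+2t\kappa$, so $|\nabla_X\chi_i|^2\le(2|y-x_i|^2+2t\kappa)/(t\kappa)^2$.
Using $\int k_i|y-x_i|^2dy=td$ and $\kappa\le d$, we find
\begin{equation}\label{eq:grad}
\|\nabla_Xg_i\|_2\le(1+4/\kappa)\sqrt\Gamma .
\end{equation}

To bound $\|g_1\|_2$ from below we use the likelihood threshold argument of channel coding, which is also used in database alignment \citep{dai}.
Let $y=x_1+\sqrt t\,z$, with $z$ a standard Gaussian vector independent of $X$.
Then $\E\|g_1\|_2^2=\E\chi_1(X,y)^2$.
Put $\iota_j=\log(k_j/\gamma_{1+t}(y))$.
For $j\ne1$ the row $x_j$ is independent of $y$, so $\E e^{\iota_j}=1$.
Hence $\max_{j\ne1}\iota_j\le\log n+\kappa$ except with probability at most $e^{-\kappa}$.
On the other hand,
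$$
\iota_1=\log n+3\kappa+\tfrac12\bigl(|y|^2/(1+t)-|z|^2\bigr),
$$
where the last term has mean zero and variance at most $2d$.
So $\iota_1\ge\log n+2\kappa$ except with probability at most $2d/\kappa^2\to0$.
When both bounds hold, $\chi_1=1$.
Since $\|g_1\|_2\le1$, it follows that $\|g_1\|_2\to1$ in probability.

By nonnegativity, $\|u_1\|_2^2\ge\|g_1\|_2^2+\eps^2$.
Bounded convergence therefore gives $\E\|u_1\|_2^{-4}\le1+o(1)$.
Combining \eqref{eq:cone}, \eqref{eq:nn}, \eqref{eq:Gamma} and \eqref{eq:grad} by the H\"older and Minkowski inequalities, we obtain
$$
(\E R_1)^{1/2}\le\bigl(\E\|u_1\|_2^{-4}\bigr)^{1/4}\Bigl((1+4/\kappa)\sqrt\Gamma+7\eps d\,(\E\delta_1^{-4})^{1/4}\Bigr)
\le(1+C_K\eps+o(1))\sqrt\Gamma .
$$
By Lemma~\ref{lem:round} and symmetry, $\cB_\gamma(n,d)\le\sqrt{2n\,\E R_1}\le(1+C_K\eps+o(1))\Phi$.
As $\eps$ is arbitrary, the claim holds in the range $d\le K\log n$.

For $d>K\log n$, pass to $d'=\lfloor K\log n\rfloor$, and observe that
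$$
\frac{\Phi(n,d')^2}{\Phi(n,d)^2}\le\frac{\Phi(n,d')^2}{n\log n}\longrightarrow\frac K2\bigl(e^{2/K}-1\bigr).
$$
So the upper limit of $(\cB_\gamma/\Phi)^2$ as $\min(n,d)\to\infty$ is at most $\frac K2(e^{2/K}-1)$, which tends to $1$ as $K\to\infty$.
\end{proof}

\begin{restated}{Corollary~\ref{cor}}
For every $f\in\cF$, the Hausdorff dimension of $D_f$ is at least $nd-1$, and this is attained.
For the uniform density on $(0,1)^d$, the least area of a sorting map has order $n^{1+1/d}$.
It therefore exceeds the optimum by a factor of order $\sqrt{n/\log n}$ for $d=2$ and $\sqrt n$ for fixed $d\ge3$.
\end{restated}
\begin{proof}
Theorem~\ref{thm:main} gives $\cH(D_f)>0$.
For lexicographic sorting, $D_f$ is the part of $\Omega$ on which two rows share their first coordinate.
Up to a null set this is a union of $\binom n2$ hyperplanes through the origin, with dimension $N-1$ and Gaussian area $\binom n2/\sqrt{2\pi}$.

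The lower bound for sorting maps is in Lemma~\ref{lem:pairs}.
For the upper bound, let $k=\lceil n^{1/d}\rceil$ and order points $x$ lexicographically by $(\lfloor kx\rfloor,x)\in\R^{2d}$, with the floor taken in each coordinate.
A discontinuity requires either a coordinate in $k^{-1}\mathbb Z$, or two points in the same grid cube with equal first coordinates.
Within $(0,1)^N$, these sets have total area at most
$$
nd(k-1)+\sqrt2\binom n2k^{1-d}\le(d+1)nk .
$$
Dividing $n^{1+1/d}$ by $\Psi(n,d)$ gives the stated factors.
\end{proof}

\end{document}
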